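# Anytime Solution Methods for Decision Processes with Indeterminate non-Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for decision processes with non-Markovian rewards assume that the history so far fixes the reward. The logic \$FLTL of Thiébaux, Kabanza and Slaney can also state promises, which leave the payer a choice of what to pay and when, or tie a payment to later events. Such formulae generally have no equivalent finite MDP, and planning with them was left as future work. We treat every formula that can be honoured, and more generally every nondeterministic weighted automaton, valuing a trajectory by the least payment that keeps the promises. We construct MDPs of size polynomial in $n$ whose optimal policies come within $O(1/\log n)$ of the best long-run average. Finite-horizon and discounted values converge at the same rate to a computable limit. The rate is optimal: one fixed formula on a three-state process needs $2^{\Omega(1/\varepsilon)}$ expanded states for an $\varepsilon$-optimal policy. Comparable approximation results were known only without chance or without control. The proofs rest on a rescaling theorem: every policy can be sped up or slowed down by any factor, while nearly preserving what each choice of the payer costs.

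## 1 INTRODUCTION

In a Markov decision process (MDP), the current state determines the reward. When the reward depends on history, the standard remedy is to describe it in temporal logic and compile the description into an expanded MDP, or XMDP, whose states remember what matters (Bacchus et al., 1996; Brafman et al., 2018). Thiébaux et al. (2002) designed the logic \$FLTL so that this compilation could take place inside an anytime solver.

Their logic can say more than their solver can handle. A formula may promise either a dessert or a movie, or a reward at some time next week. It may also require a payment now because of what will happen later. They restrict their method to *reward-normal* formulae, which do none of these things, and propose the richer decision processes as a subject for further research.

The restriction is a substantial one. What a promise guarantees is the cheapest way of keeping it, and this is a minimum over many running totals. No finite memory tracks such a minimum. With a fixed discount factor one can truncate the future, but this says nothing about a patient agent or about long-run averages. Exact solution is undecidable even with deterministic dynamics (Daviaud et al., 2017). One might fear that approximation is impossible too, as it is for partially observable MDPs under the average criterion (Madani et al., 2003).

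We show that approximation is always possible, and determine its rate. There is a simple sequence of XMDPs, the $n$-th of size polynomial in $n$, whose optimal policies lose at most $c/\log n$ in long-run average, for a computable constant $c$. The values for horizon $n$ and for discount factor $1-1/n$ lie within $c/\log n$ of a common limit. Neither the bound for XMDPs nor the bound for horizons can be improved beyond the constant.

The slow rate comes from the interaction of control and chance. A good policy may have to raise its stakes after each piece of luck, so that rare and very long episodes contribute as much as frequent short ones. The main technical problem is to compress all these time scales at once.

Section 2 recalls XMDPs and \$FLTL. Section 3 gives the semantics of promises and states the rescaling theorem. Section 4 presents the translation, its guarantees and the matching lower bound. Section 5 compares the results with earlier work. All proofs are in the appendix.

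## 2 BACKGROUND

### 2.1 DECISION PROCESSES AND XMDPs

A decision process $\langle S,s_0,A,\Pr\rangle$ has finitely many states, a nonempty finite set $A(s)$ of actions in each state, and rational transition probabilities. A *path* is an alternating sequence of states and actions whose transitions have positive probability. We write $\Gamma$ for an infinite path from $s_0$, and $|w|$ for the number of transitions of a finite path $w$. Policies may use the whole history and may randomise.

An *XMDP* is the product of the process with a finite, deterministically updated memory, together with a Markovian reward. Its states are *e-states*. We do not require its reward to reproduce the original one exactly.

We use the standard theory of finite MDPs (Puterman, 1994, ch. 9). The optimal long-run average reward, or *gain*, is computable by linear programming. A deterministic stationary policy attains it. No action increases the optimal gain in expectation.

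### 2.2 THE LOGIC \$FLTL

Formulae are built from literals over state propositions, $\top$, $\bot$ and reward constants, using $\wedge$, $\vee$, next ($\bigcirc$) and weak until ($\mathsf U$). We abbreviate $f\,\mathsf U\,\bot$ to $\Box f$. Reward constants are never negated. We allow several of them, $\$_1,\dots,\$_d$, with nonnegative rational worths scaled to sum to at most 1.

An *allocation* says which constants are paid at each stage. It *honours* $f$ on $\Gamma$ if $f$ is true at stage 0 when each constant is true exactly where it is paid. For a reward-normal formula, each path has a least honouring allocation, and its payments depend only on the past.

## 3 PROMISED REWARDS

### 3.1 SEMANTICS

We assume only that every $\Gamma$ has some honouring allocation. Write $r_t\in[0,1]$ for the total worth that an allocation pays at stage $t$. A *weighting* is a non-increasing sequence $\theta_0\ge\theta_1\ge\cdots\ge0$ with sum 1.

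**Definition 1** *With infima taken over the allocations that honour $f$ on $\Gamma$, let*

$$\mathrm{avg}(\Gamma)=\inf\ \liminf_{n\to\infty}\frac1n\sum_{t<n}r_t,\qquad G=\sup_\pi \mathsf E_\pi[\mathrm{avg}(\Gamma)],\qquad V_\theta=\sup_\pi\mathsf E_\pi\Big[\inf\sum_t\theta_tr_t\Big].$$

The sublevel sets of these infima are analytic, so the expectations are defined. Horizon $n$ corresponds to the uniform weighting $u_n$ on the first $n$ stages. Discount factor $\beta$ corresponds to $\theta_t=(1-\beta)\beta^t$.

The definition measures what the formula guarantees, however the payer makes its choices. On reward-normal formulae it agrees with the semantics of Thiébaux et al. (2002).

### 3.2 EXAMPLES

The formula $\Box(\neg\mathit{tidy}\vee\$_1\vee\bigcirc\$_2\vee\bigcirc\bigcirc\$_2)$ promises a dessert today or a movie within two days. One movie may settle two promises. The formula $\Box(\bigcirc\neg p\vee\$)$ makes today's payment depend on tomorrow's state.

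The standard example of indeterminacy is $\Box(\neg p\vee\$)\vee\Box(p\vee\$)$. Over $n$ stages it guarantees the smaller of the numbers of stages with and without $p$. Suppose that $\$$ is worth 1, that $p$ is initially true, and that the agent can turn it off once and for all. Then $V_{u_n}\to1/2$ but $G=0$. The two criteria therefore need separate treatment.

### 3.3 FROM PROGRESSION TO MATRICES

Progression rewrites a formula, given the current state and payments, into the obligation that remains. Only finitely many formulae arise up to propositional equivalence. As the language has no eventualities, an allocation honours $f$ exactly when progression never reaches $\bot$ (see Esparza et al., 2020). Taking the other formulae as states, and the cheapest payment for each transition as its weight, gives an instance of the following.

**Definition 2** *A* promise automaton *has a finite state set $Q$, an initial state $q_0$, and for each $s\in S$ a $Q\times Q$ matrix $M_s$ whose entries are rationals in $[0,1]$ or $\infty$. A* run *on $\Gamma$ is a sequence $q_0q_1\cdots$ whose payments $r_t=M_{s_t}(q_t,q_{t+1})$ are all finite. Every $\Gamma$ is required to have a run.*

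From now on we work with an arbitrary promise automaton, reading "run" for "allocation" in Definition 1. Ordinary finite-state rewards of either sign can be added by a product construction and an affine change of units.

Matrices are multiplied in the min-plus sense, $(UV)(p,q)=\min_o\,(U(p,o)+V(o,q))$. For a path $w$ through states $s_1,\dots,s_{m+1}$, put $M(w)=M_{s_1}\cdots M_{s_m}$. Its entries are the cheapest ways of getting from one obligation to another along $w$.

The *support* of a matrix is the relation formed by its finite entries. The *pattern* $[w]$ is the support of $M(w)$. The *type* of $w$ consists of its first state, its last state and its pattern. Multiplication by a scalar, and subtraction of matrices with equal supports, act entrywise on the support. The norm $\|\cdot\|$ is the largest absolute value there.

We add to $Q$ an unreachable *clock* state, whose only transition is a self-loop of weight 1. Then $|w|$ is an entry of $M(w)$, and $\|M(w)\|=|w|$.

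### 3.4 RESCALING

A *routine* is a policy that starts in a given state, may decide to stop, and runs for a finite expected time. We identify it with its random path. A routine $w'$ *imitates* $w$ if the two are coupled so that they almost surely have the same type.

Throughout, $c$ denotes a constant computable from the process and the automaton alone. It may change from one occurrence to the next. Logarithms are to base 2.

**Theorem 1** *For every routine $w$, real $\lambda>0$ and integer $K\ge1$, there is an imitation $w'$ such that*

$$\mathsf E\,\|M(w')-\lambda M(w)\|\ \le\ \frac cK\,\lambda\,\mathsf E|w|+2^{cK}(1+\lambda).$$

Thus $w'$ takes about $\lambda$ times as long as $w$ and leaves the payer exactly the same options. Each option costs about $\lambda$ times as much. The additive term does not depend on $w$, so a policy of any length can be compressed to a length depending only on the desired precision.

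The proof splits $w$ into loops. Long or risky loops are imitated one for one. Short ones are sampled, with probabilities and magnifications chosen to give the right mean. Randomly placed cuts make the cost of separating the scales small.

## 4 SOLVING PROCESSES WITH PROMISES

### 4.1 TRANSLATION INTO XMDP

We track the payer's options exactly for $n$ stages, credit the cheapest, and then clear the totals.

**Definition 3** *The XMDP $D_n$ has e-states $\langle s,i,x\rangle$, where $0\le i<n$ and $x$ is a row vector indexed by $Q$. Initially $s=s_0$, $i=0$, and $x$ is 0 at $q_0$ and $\infty$ elsewhere. Let $x'=xM_s$.*

1. *If $i<n-1$, the reward is 0 and the memory becomes $(i+1,x')$.*
2. *If $i=n-1$, the reward is $\min x'$ and the memory becomes $(0,x'')$, where $x''$ is $x'$ with all finite entries set to 0.*

*Let $g_n$ be the optimal gain of $D_n$.*

If the weights have common denominator $\Delta$, there are at most $|S|\,n\,(\Delta n+2)^{|Q|}$ reachable e-states. They can be generated forward from the initial one. In each window of $n$ stages, every run pays at least the reward credited.

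**Theorem 2** *For $n\ge2$, an optimal stationary policy $\pi_n$ of $D_n$ satisfies*

$$g_n\ \le\ \mathsf E_{\pi_n}[\mathrm{avg}(\Gamma)]\ \le\ G\ \le\ g_n+\frac c{\log n}.$$

Solving $D_2,D_4,D_8,\dots$ in turn is therefore an anytime method. For a fixed problem, by deadline $T$ it has a finite-memory policy within $O(1/\log T)$ of the best of all policies. It also has certified lower and upper bounds on $G$.

### 4.2 HORIZONS AND DISCOUNTS

**Theorem 3** *There is a number $V\ge G$, computable to any precision, such that every weighting with $\theta_0\le1/2$ satisfies*

$$|V_\theta-V|\le\frac c{\log(1/\theta_0)}.$$

In particular, horizon $n$ and discount factor $1-1/n$ both give $V$ to within $c/\log n$. One finite computation determines, to precision $\varepsilon$, the values for all sufficiently long horizons and all discount factors sufficiently close to 1.

### 4.3 MINIMAL SIZE

Consider three states, *work*, *heads* and *tails*, the last being initial. In every state the agent may either move to *work* or toss a fair coin, which leads to *heads* or *tails*. A *round* is a *heads* or *tails* stage together with the consecutive *work* stages that follow it. Let $\$_1$ be worth $1/3$ and $\$_2$ be worth $2/3$. With $\mathit{paid}_j=\bigcirc(\$_j\,\mathsf U\,\neg\mathit{work})$, take

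$$f=\Box\Big(\mathit{work}\vee\mathit{paid}_2\vee\bigcirc\big(\mathit{work}\ \mathsf U\ (\mathit{tails}\vee(\mathit{heads}\wedge\mathit{paid}_1))\big)\Big).$$

Whenever the coin shows heads, the payer owes either the high rate on the preceding round or the low rate on the next.

**Theorem 4** *In this process $G=V=1/3$, but*

$$V_{u_n}\le\frac13\Big(1-\frac1{\log 8n}\Big).$$

*Moreover, every deterministic stationary policy of every XMDP with $m$ e-states satisfies*

$$\mathsf E[\mathrm{avg}(\Gamma)]\le\frac13\Big(1-\frac1{\log(8m+8)}\Big).$$

The agent must double its work after each head, and must sustain this over about $1/\varepsilon$ rounds to offset the unpaid first round. Together with Theorem 2, this shows that the worst-case number of e-states needed for an $\varepsilon$-optimal policy grows as $2^{\Theta(1/\varepsilon)}$.

## 5 RELATED AND FUTURE WORK

The language, its stingy reading and the question studied here come from Thiébaux et al. (2002; 2006). Slaney (2005) investigates reward-normality, and Gretton (2014) enlarges the class of expressible behaviours. Those works concern rewards fixed by the past. Baier et al. (2019) optimise how often a path property holds in an MDP. There the reward depends on the future, but the payer has no choice.

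Promise automata under the average criterion are, up to duality, the nondeterministic limit-average automata of Chatterjee et al. (2010). Two earlier approximation results are closest to ours.

The first has control but no chance. Colcombet and Daviaud (2016) approximate the normalised products of a finite set of min-plus matrices. Daviaud et al. (2017) deduce that the tropical joint spectral radius is approximable, and prove that its sign is undecidable. Up to an affine change of units, that radius is $V$ for a process in which the agent freely chooses the matrices. Our use of factorisations and of the recurrent classes of idempotent patterns follows this tradition.

The second has chance but no control. Michaliszyn and Otop (2020) give approximation algorithms for nondeterministic weighted automata evaluated over Markov chains. With both control and chance, one must approximate distributions of matrices that a policy can actually bring about, including rare outcomes of enormous length. Theorem 1 does this. To our knowledge, neither $G$ nor $V$ was known to be computable in this setting.

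Lemma 1 below is the deterministic factorisation theorem of Colcombet (2007; 2011), whose proof we recall. Treating all weightings together follows Renault (2014). Replacing chance by an adversary leads to mean-payoff games with partial observation, whose threshold problem is undecidable (Degorre et al., 2010; Hunter et al., 2018).

Our bounds are sharp in $n$ for a fixed problem. The constant $c$ is very large, and we have not determined the best dependence on the size of the formula. The size bound in Theorem 4 concerns deterministic policies, and randomised ones may need less memory. We also do not treat processes containing both chance and an adversary.

## APPENDIX: PROOFS

### A.1 LOOPS AND FRAMES

We repeatedly use $\lambda(UV)=(\lambda U)(\lambda V)$ and

$$\|UV-U'V'\|\le\|U-U'\|+\|V-V'\|.\tag{1}$$

In particular, replacing one factor of a product by another with the same support changes the product by at most the sum of their norms.

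When states are numbered, a *loop at $k$* is a nonempty path from $k$ to $k$ that visits no state above $k$. Patterns are composed as relations.

**Lemma 1** *The process can be extended by a computable finite memory, and its states numbered $1,\dots,H$, so that $xx'=x$ whenever $x,x'$ are patterns of loops at the same state.*

*Proof.* Work in the finite monoid $\mathcal T$ of relations on $Q$. Write $a\le b$ if $a\in\mathcal Tb\mathcal T$, with associated equivalence $\approx$ and strict order $<$. Call a list $(m_1,\dots,m_j)$ *valid* if $m_1<\cdots<m_j$ and $m_im_{i+1}\cdots m_j\approx m_i$ for every $i$. There are finitely many valid lists.

The memory is a valid list, initially empty. On leaving $s$, append the support of $M_s$, and multiply the last two entries together until the list is valid. Number the states so that longer lists have smaller numbers.

Consider a loop with pattern $x$ at a state with list $(m_1,\dots,m_j)$. The list never becomes shorter than $j$, so $m_jx=m_j$. The last multiplication is applied to an invalid list $(m_1,\dots,m_{j-1},m',t)$, where $m't=m_j$, $m'\in m_j\mathcal T$ and $x\in\mathcal Tt$. Hence $m'\approx m_j$, and the only validity condition that can fail is $m'<t$. Since $m'\le t$, it follows that $t\approx m_j$.

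Now $m_j=m_jx\le x\le t$, so $m_jx\approx x$. Finite monoids are stable, meaning that $ab\approx b$ implies $b\in\mathcal Tab$. Thus $x=zm_j$ for some $z$. For any other loop pattern $x'$, we get $xx'=zm_jx'=zm_j=x$. ∎

We work in this extended process. We also store the set of automaton states reachable along the history, which does not affect the lemma. Its value at state $k$ is denoted $R_k$.

Fix $k$, and let $\mathcal L$ be the set of patterns of loops at $k$. If it is nonempty, fix $e\in\mathcal L$, and let $F$ be the matrix that is 0 on $e$ and $\infty$ elsewhere. Then $e$ is transitive, $FF=F$, and the image of $R_k$ under any member of $\mathcal L$ is $R_k$. If $[b]\in\mathcal L$, then $[b]e=[b]$, so

$$\|M(b)F-M(b)\|\le|b|.\tag{2}$$

Call $U$ *framed* if its support is $e$ and $FUF=U$. Products and positive multiples of framed matrices are framed. So is $FM(y)F$ whenever $[y]\in\mathcal L$.

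Call $p$ *recurrent* if $(p,p)\in e$, and let $\mathrm{diag}\,U$ be the vector of entries $U(p,p)$ for recurrent $p$. Write $p\sim q$ if both $(p,q)$ and $(q,p)$ belong to $e$. A step $(p,q)\in e$ with $p\not\sim q$ is a *switch*.

**Lemma 2** *A sequence of steps in $e$ contains fewer than $|Q|$ switches. For framed matrices, $p\sim q$ implies $U(p,q)=U(p,p)=U(q,q)$, and $\mathrm{diag}(UV)=\mathrm{diag}\,U+\mathrm{diag}\,V$. Moreover,*

$$\|U'_1\cdots U'_m-U_1\cdots U_m\|\le|Q|\Big(2\max_j\Big\|\sum_{i\le j}(\mathrm{diag}\,U'_i-\mathrm{diag}\,U_i)\Big\|+\max_i\|U'_i-U_i\|\Big).$$

*Proof.* By transitivity, a switch cannot lead to a state already visited. From $FUF=U$ we get $U(p,q)\le U(p',q')$ whenever $(p,p'),(q',q)\in e$. This gives the equalities between entries. Additivity follows because only states $o\sim p$ contribute to $(UV)(p,p)$.

An entry of either product is a minimum over the same sequences of steps. Each sequence consists of fewer than $|Q|$ switches and at most $|Q|$ intervals without switches. On such an interval the cost is a sum of diagonal entries at one fixed state. Comparing the two costs of each sequence proves the inequality. ∎

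Let $Z$ consist of $k$ and the states from which some policy reaches $k$ almost surely without visiting a state above $k$. An action at a state of $Z$ is *safe* if all its successors lie in $Z$. A path is safe if all its actions are. We use three routines.

- *Going home* from a state of $Z$ follows a fixed stationary policy of safe actions until $k$ is reached.
- A *pause*, available if $k$ has a safe action, takes that action and goes home. It is a loop at $k$.
- *Steering* to the type of a safe path $h$ from $k$ tries to follow a fixed shortest safe path of that type. On a deviation it goes home and tries again. Its outcome $\sigma$ ends where $h$ does. Failed attempts are loops, so $e[\sigma]=e[h]$.

There are finitely many types, so the lengths of all these routines have second moments at most $c$.

An *excursion* runs from one visit to $k$ until the next, or until the path ends.

**Lemma 3** *Under any policy started at $k$ and stopped on reaching a state above $k$, the expected number of excursions containing an unsafe action is at most $c$.*

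*Proof.* The first unsafe action of an excursion leaves $Z$ with probability at least $1/c$. From outside $Z$, the greatest probability of reaching $k$ without visiting a higher state is attained by a stationary policy, and is at most $1-1/c$. So each such excursion is the last with conditional probability at least $1/c^2$. ∎

### A.2 PROOF OF THEOREM 1

Imitations can be performed in succession. The agent runs the imitating routine, and then privately draws the imitated path from its conditional distribution given what happened. It uses this *virtual* history to determine the next piece of the original routine. The real and virtual histories end in the same state, and errors add by (1).

A routine has *level* $k$ if all its states, except possibly the first and last, are at most $k$. We prove the theorem by induction on the level, up to $H$. A routine of level 0 has length at most 1 and imitates itself.

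Assume the result at level $k-1$, with additive constant $C=2^{cK}$, taken to be an integer. Put $\varepsilon=1/K$ and $L=(K+2)C$. Cutting at the visits to $k$ gives the following.

> $(*)$ A routine $v$ of level $k$ that visits $k$ at most $K+1$ times can be imitated, with any factor $\mu$, with expected error at most $c\varepsilon\mu\,\mathsf E|v|+L(1+\mu)$.

Let $w$ have level $k$. If $k$ has no safe action, Lemma 3 bounds the expected number of visits to $k$ by $c$. The same cutting then proves the theorem. So assume that pauses are available.

Put $B=2^KL(1+\lambda)$. Call a quantity *negligible* if its expectation is at most $c\varepsilon\lambda\,\mathsf E|w|+cKB$. Since $KB\le2^{cK}(1+\lambda)$, it suffices to find an imitation with negligible error.

**Step 1: cutting $w$.** Independently of $w$ and of each other, draw $I$ uniformly from $\{1,\dots,K\}$ and $I'$ uniformly from $\{0,\dots,K-1\}$.

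The *head* $u$ is the prefix of $w$ up to its $(I+1)$-th visit to $k$. If $w$ stops earlier, then $u=w$ and we only imitate the head. Otherwise divide the remainder into *packets* of $K$ completed excursions, followed by a last, incomplete, possibly empty packet. The final excursions of the head and of the complete packets are *separators*. Each completed excursion is a separator with probability $\varepsilon$, so the separators have expected total length at most $\varepsilon\,\mathsf E|w|$.

Define thresholds $\ell_j=L\,2^{I'+jK}$ for $j\ge0$, and let $J$ be least with $\lambda\ell_J\ge L$. Then $\lambda\ell_J\le B$. An *incident* is a moment at which $w$ has decided to stop or to take an unsafe action, but has not yet done so.

Cut each packet when its length reaches $\ell_0,\dots,\ell_J$ without it being complete, and at an incident. After a cut at $\ell_J$ or at an incident, make no more cuts in that packet. If a threshold and an incident coincide, process the threshold first.

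The resulting, possibly empty, pieces are *segments*. A segment following a cut at $\ell_J$ or at an incident is *direct*. All others are *sampled*. The kind of a segment is known when it begins. Sampled segments are safe, and the last segment of $w$ is direct.

At a cut, let $h$ denote the part of the packet already traversed. It is a safe path from $k$. For a packet of length $P$, averaging over $I'$ bounds the sum of $|h|$ over its threshold cuts by

$$\varepsilon\sum_{t\ge0:\ L2^t\le P}L2^t\le2\varepsilon P.$$

By Lemma 3, the expected number of incident cuts is at most $c$, and each has $\lambda|h|\le B$. There are at most $1+\varepsilon|w|$ packets. Hence the expected number of segments is at most $c\varepsilon\,\mathsf E|w|+c$, and all of the following are negligible:

$$\lambda\sum_{\text{separators }z}|z|,\qquad\lambda\sum_{\text{cuts}}|h|,\qquad\lambda\cdot\#\text{segments},\qquad B\cdot\#\text{incident cuts}.\tag{3}$$

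**Step 2: closing the segments.** Let segment $v$ be preceded in its packet by $h$. Associate with it the path $y=\sigma v\kappa$, where $\sigma$ steers to the type of $h$, and $\kappa$ goes home and then pauses. For the last segment omit $\kappa$, and call the result $y_*$. The other paths $y_1,\dots,y_m$ are loops at $k$. Let $b_0$ be a pause, and put

$$U_i=FM(y_i)F,\qquad W=M(ub_0)\,U_1\cdots U_m\,F\,M(y_*).$$

We obtain $W$ from $M(w)$ by two kinds of replacement.

First, after each separator $z$ insert $M(\kappa)F$. Here $\kappa$ is $b_0$ for the head, and otherwise the pause that closes the packet's last segment. Since $[z][\kappa]e=[z]$, this preserves the support and costs at most $|z|+|\kappa|$. Every packet is now preceded by $F$, which may be duplicated freely.

Second, consider a packet $hv$ whose last segment is $v$. Replace $FM(h)$ by the product of the $U_i$ of its earlier segments, followed by $FM(\sigma)$, where $\sigma$ is the steering for $v$. Both matrices have support $e[h]$. The cost is at most $2|h|$ plus the lengths of the added steerings and closings.

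By (3), $W$ has the same support as $M(w)$, and $\lambda\|W-M(w)\|$ is negligible.

**Step 3: the imitating routine.** Imitate $u$ with factor $\lambda$ by $(*)$, obtaining $u'$. Perform the pause $b_0$. Then treat the segments in order. All distributions below are conditional on everything that precedes the segment.

*Direct segment.* Perform $\sigma$, imitate $v$ with factor $\lambda$ by $(*)$, and perform $\kappa$ unless this was the last segment. The real path $y'$ and the virtual path $y$ share $\sigma$ and $\kappa$.

*Sampled segment.* Put $\mu=1$ if it is the first segment of its packet. Put $\mu=L/\ell_j$ if it starts at threshold $\ell_j$. Draw $\nu\in\{\lfloor\lambda/\mu\rfloor,\lceil\lambda/\mu\rceil\}$ with mean $\lambda/\mu$. Repeat the following $\nu$ times, independently: steer, imitate a fresh copy of $v$ with factor $\mu$, go home and pause. For a first segment, play the copy itself.

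Each repetition gives a real path $y'$, coupled with a copy $\tilde y$ of $y$ of the same type. Afterwards, generate the virtual $y$ privately and independently of these copies.

Let $w'$ be the resulting real path, and $y'_*$ its part for the last segment. Every other $y'$ leads from $k$ to $k$, has pattern in $\mathcal L$, and ends with a pause. Let $U'_i$ be the product of the matrices $FM(y')F$ produced for segment $i$, or $F$ if there are none. Put

$$W'=M(u'b_0)\,U'_1\cdots U'_m\,F\,M(y'_*).$$

The supports of $M(w')$, $W'$, $W$ and $M(w)$ coincide, and $w'$ ends in the same state as $w$. By (2), $\|W'-M(w')\|$ is at most the total length of the real pauses that close $u'$ and the paths $y'$.

The expected number of such pauses in a segment is $\lambda$ for a first segment. It is at most $\lambda|h|$ after a threshold cut, and at most 1 after an incident cut. By (3), their total length is negligible.

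**Step 4: the errors of the individual imitations.** The error on $ub_0$ is negligible by $(*)$.

For a direct segment, the conditional expectation of $\|M(y')-\lambda M(y)\|$ is at most

$$c\varepsilon\lambda\,\mathsf E|v|+cL(1+\lambda).$$

After a cut at $\ell_J$ we have $L(1+\lambda)\le2\lambda\ell_J=2\lambda|h|$. After an incident we use $L(1+\lambda)\le B$.

For a sampled segment starting at $\ell_j$, we have $\mu\le1$. The sum of $\|M(y')-\mu M(\tilde y)\|$ over the repetitions has conditional expectation at most

$$\frac\lambda\mu\big(c\varepsilon\mu\,\mathsf E|v|+cL\big)=c\varepsilon\lambda\,\mathsf E|v|+c\lambda|h|.$$

For a first segment this error is zero. Summing over all segments and using (3), the total is negligible.

For a direct segment put $\tilde U_i=\lambda U_i$. For a sampled segment, let $\tilde U_i$ be the product of the $\nu$ matrices $\mu FM(\tilde y)F$, or $F$ if $\nu=0$. By (1), it remains only to show that

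$$\|\tilde U_1\cdots\tilde U_m-\lambda(U_1\cdots U_m)\|\tag{4}$$

is negligible.

**Step 5: the sampling error.** Put $X_i=\mathrm{diag}\,\tilde U_i-\lambda\,\mathrm{diag}\,U_i$ and $\delta_i=\|\tilde U_i-\lambda U_i\|$, so that $\|X_i\|\le\delta_i$. Both vanish for direct segments, and we set them to zero for $i>m$. Diagonals add and $\mu\,\mathsf E\nu=\lambda$, so the $X_i$ are martingale differences.

For a sampled segment, $\delta_i\le\mu\sum|\tilde y|+\lambda|y|$. Also $\mathsf E\nu^2\le\lambda/\mu+(\lambda/\mu)^2$. Conditionally on the past, therefore,

$$\mathsf E\delta_i^2\le c\lambda(\mu+\lambda)\,\mathsf E|y|^2.$$

Let $\ell$ be the next threshold. Then $|v|\le\ell$, $\mu\ell\le B$ and $\lambda\ell\le B$. Since $\mathsf E|y|^2\le2\ell\,\mathsf E|v|+c$, the conditional bound is at most $c\lambda B(\mathsf E|v|+1)$. Summing over segments gives

$$\sum_i\mathsf E\delta_i^2\le c\lambda B(\mathsf E|w|+1).$$

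Apply Doob's $L^2$ inequality to each coordinate of $\sum X_i$, and use $\max_i\delta_i\le(\sum_i\delta_i^2)^{1/2}$. By Lemma 2, the expectation of (4) is at most

$$c\sqrt{\lambda B(\mathsf E|w|+1)}\le c\varepsilon\lambda(\mathsf E|w|+1)+cKB.$$

This is negligible. The clock entry shows that $\mathsf E|w'|$ is finite, so $w'$ is a routine and the induction is complete. ∎

### A.3 PROOF OF THEOREM 2

Every run pays at least the credited reward in each window. This gives the first inequality, and the second holds by definition.

For the third, build $D_n$ over the extended process, which leaves $g_n$ unchanged. Let $g(\xi)$ be its optimal gain from e-state $\xi$. Fix a policy $\pi$.

**Claim.** *Let $\gamma\in[0,1]$. Suppose that, with positive probability under $\pi$, state $k$ is the highest state visited infinitely often and $\mathrm{avg}(\Gamma)>\gamma$. Then $g(\xi)\ge\gamma-c/\log n$ for every reachable e-state $\xi$ over $k$.*

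The claim suffices. Under $\pi$, the values $g(\xi_t)$ form a bounded supermartingale, whose limit has expectation at most $g_n$. Applying the claim to every $k$ and every rational $\gamma$ shows that this limit is almost surely at least $\mathrm{avg}(\Gamma)-c/\log n$.

To prove the claim, let $\varepsilon=1/K$ and $L=K2^{cK}$, with the constant of Theorem 1. We choose $K$ at the end. Call a recurrent state in $R_k$ *live*.

**Step 1: finding a profitable stretch.** By Lemma 3, on the event in the claim almost surely all sufficiently late excursions are safe. In particular, pauses are available. By Lévy's zero–one law there is a history $u$ ending at $k$ such that, given $u$, the following has probability above $1-\varepsilon$: the path continues with infinitely many safe excursions $y_1y_2\cdots$, and $\mathrm{avg}(\Gamma)>\gamma$.

Consider such a path. For $T\ge1$, let $j=j(T)$ be least with $|y_1\cdots y_j|\ge T$. For live $p$, consider the finite runs on $y_1\cdots y_j$ that

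- start at some $p'$ with $(p,p')\in e$, and
- end at some $p''$ with $(p'',p)\in[y_{j+1}]$.

They exist because $e[y_1\cdots y_{j+1}]=e$. Let $P_T(p)$ be the least amount that such a run pays in its first $T$ stages. We show that

$$\liminf_{T\to\infty}P_T(p)/T\ge\mathrm{avg}(\Gamma).\tag{5}$$

Choose times $T_i$ realising the lower limit, with $T_{i+1}\ge i\,|uy_1\cdots y_{j(T_i)+1}|$, and choose corresponding cheapest runs $\rho_i$. Put $j=j(T_i)$. Let $p''$ be the last state of $\rho_i$, and let $q$ be the state of $\rho_{i+1}$ after $y_{j+1}$. Then $(p,q)\in e$, so

$$(p'',q)\in[y_{j+1}]e=[y_{j+1}].$$

We can therefore pass from $\rho_i$ to $\rho_{i+1}$ during $y_{j+1}$. The first state of $\rho_1$ lies in $R_k$, so it can be reached along $u$. This produces one infinite run on $\Gamma$. By stage $|u|+T_{i+1}$ it has paid at most $P_{T_{i+1}}(p)+T_{i+1}/i$, which proves (5).

Consequently we can fix $T\ge L$, and then $T'$, so that the following *good* event has probability at least $1-2\varepsilon$ given $u$. The path $y_1\cdots y_{j(T)+1}$ is safe, has length below $T'$, and satisfies $P_T(p)\ge\gamma T$ for all live $p$.

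**Step 2: compressing it.** Define a routine from $k$ that follows $\pi$ as after $u$, and stops at the end of $y_{j(T)+1}$. If $\pi$ first proposes an unsafe action, or $T'$ stages elapse, the routine goes home and stops instead. Let $v$ be its first $T$ stages, or all of it if it is shorter. Let $z$ be the rest.

Imitate $v$ with factor $\lambda=L/T$. The error $\eta=\|M(v')-\lambda M(v)\|$ has expectation at most $c\varepsilon L$. Next imitate $z$, applying Theorem 1 with $K=1$ and a factor small enough that $\mathsf E|z'|\le c$. Finish with a pause $b$.

The outcome $y'=v'z'b$ leads from $k$ to $k$, has pattern in $\mathcal L$, and satisfies $\mathsf E|y'|\le(1+c\varepsilon)L$. Put $U=FM(y')F$.

On the good event, take any sequence of states contributing to $U(p,p)$, with $p$ live. Let $p',q$ be its states before and after $v'$. Types are preserved and $[y_{j+1}][b]e=[y_{j+1}]$. Hence every run on $v$ from $p'$ to $q$ extends to a run allowed in the definition of $P_T(p)$. It follows that

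$$U(p,p)\ge\lambda P_T(p)-\eta\ge\gamma L-\eta.$$

Thus the shortfall $d=\max_{p\text{ live}}(\gamma L-U(p,p))^+$ satisfies $\mathsf Ed\le c\varepsilon L$.

**Step 3: repeating it.** From $\xi$, play independent copies of $y'$ forever. Consider the consecutive copies $y'_0,\dots,y'_m$ that lie wholly inside one window. By (2), their matrix differs from $M(y'_0)U_1\cdots U_m$ by at most the total length of their pauses.

A sequence contributing to this product from a state of $R_k$ stays in $R_k$. By Lemma 2, all but fewer than $|Q|$ of the factors $U_i$ contribute a live diagonal entry, which is at least $\gamma L-d_i$. Each window boundary falls inside at most one copy. So at most $|Q|+1$ copies per window go uncredited.

By the strong law of large numbers,

$$g(\xi)\ge\frac{\gamma L-\mathsf Ed-\mathsf E|b|}{\mathsf E|y'|}-\frac{(|Q|+1)L}{n}.$$

If the numerator is negative, then $\gamma\le c\varepsilon$ and we use $g(\xi)\ge0$. In either case $g(\xi)\ge\gamma-c\varepsilon-cL/n$. Choose the largest $K$ with $KL\le n$, so that $K\ge(\log n)/c$. If there is none, the claim is trivial after enlarging $c$. ∎

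### A.4 PROOF OF THEOREM 3

**Comparing step weightings.** Let $\alpha_1,\dots,\alpha_m>0$ sum to 1. Suppose that the weightings $\theta$ and $\theta'$ spread mass $\alpha_j$ uniformly over their $j$-th blocks, of lengths $L_j$ and $L'_j$ respectively. Suppose all these lengths are at least $L\ge2$. We show that

$$V_{\theta'}\ge V_\theta-c/\log L.\tag{6}$$

Given a policy, divide the beginning of its path into pieces $w_j$ of lengths $L_j$. Imitate $w_j$ with factor $L'_j/L_j$, taking $K$ to be a small multiple of $\log L$. The expected error is at most $\delta L'_j$, where $\delta=c/\log L$. After the last piece follow the original policy unchanged, so that the real and virtual paths have the same infinite tail.

Put $a_j=\alpha_j/L'_j$ and $a_{m+1}=0$. Let $\psi$ be the random sequence equal to $a_j$ during the real piece $w'_j$, and zero afterwards. The least real payment weighted by $\psi$, and the least virtual payment weighted by $\theta$, are read from the respective products

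$$\prod_j a_jM(w'_j)\qquad\text{and}\qquad\prod_j\frac{\alpha_j}{L_j}M(w_j).$$

In both cases we use row $q_0$ and minimise over the states that have a run on the common tail. By (1), the expected absolute difference is at most $\delta$.

Let $T_j=\sum_{i\le j}|w'_i|$ and $t_j=\sum_{i\le j}L'_i$. The clock gives $\mathsf E|T_j-t_j|\le\delta t_j$. Since the $a_j$ are non-increasing,

$$\mathsf E\|\psi-\theta'\|_1\le\sum_j(a_j-a_{j+1})\,\mathsf E|T_j-t_j|\le\delta\sum_j(a_j-a_{j+1})t_j=\delta.$$

Payments lie in $[0,1]$, so (6) follows.

**Convergence.** Let $\theta$ be any weighting. We may assume that $\theta_0$ is small. Put $L=\lceil\theta_0^{-1/2}\rceil$. On each block of $L$ stages, lower $\theta$ to its value at the start of the next block. This loses mass at most $L\theta_0$. Truncate, round down to non-increasing rational values, and renormalise. We obtain a step weighting $\tilde\theta$ with rational masses $\alpha_j$ and $\|\theta-\tilde\theta\|_1\le c\sqrt{\theta_0}$.

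Whenever all $N\alpha_j$ are integers at least $L$, the weighting $u_N$ has the same masses on blocks of lengths $N\alpha_j$. Applying (6) in both directions gives

$$|V_\theta-V_{u_N}|\le c/\log(1/\theta_0).$$

Any two weightings admit a common such $N$. So the values are Cauchy as $\theta_0\to0$, and converge at the stated rate to some $V$.

**Computation.** Track the vector $x$ of Definition 3 for $n$ stages, without clearing it. Afterwards keep updating it with all finite weights replaced by zero. The quantity $\min x$ is then non-decreasing. By König's lemma, it eventually equals the least payment of an infinite run during the first $n$ stages. So $V_{u_n}$ is the optimal gain of a finite MDP with reward $(\min x)/n$. This makes $V$ computable.

Finally, the policy $\pi_n$ shows that $\liminf_NV_{u_N}\ge g_n$ for every $n$. Theorem 2 gives $V\ge G$. ∎

### A.5 PROOF OF THEOREM 4

Always paying $\$_1$ honours $f$, so $G\le V\le1/3$.

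For the converse, fix $a\ge2$. After each tail, work for $a,2a,\dots,2^{a-1}a$ stages in the first $a$ rounds, as long as heads continue, and do no work in later rounds. Between successive tails the expected duration is $a^2+2$. The least payment has expectation $a(a-1)/3$. The strong law, followed by $a\to\infty$, gives $G=V=1/3$.

Now consider any policy during its first $N$ stages. Let $\rho$ be the number of rounds begun, and $t_i$ the number of work stages of round $i$ within this period. Suppose that always $t_i\le m$, where $m\ge1$. Put $t_i^-=t_{i-1}$ if round $i$ begins with heads, and $t_i^-=0$ otherwise. The least payment in the period is at most $\frac13\sum_i\min(2t_i^-,t_i)$. We show that

$$\mathsf E\sum_i\min(2t_i^-,t_i)\le N\Big(1-\frac1{\log8m}\Big).\tag{7}$$

Let $d_i=(t_i-2t_i^-)^+$ and $\Phi(t)=t\log(8m/t)$, with $\Phi(0)=0$. This function is concave and increasing on $[0,2m]$, and $\Phi(2t)/2=\Phi(t)-t$. Since $d_i$ is an integer,

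$$\Phi(t_i)\le\Phi(2t_i^-)+d_i\log8m.$$

Each toss is fair, and takes place after the length of the preceding round is fixed. Therefore

$$\mathsf E\sum_i\Phi(2t_i^-)\le\tfrac12\,\mathsf E\sum_i\Phi(2t_i)=\mathsf E\sum_i\big(\Phi(t_i)-t_i\big).$$

Summing the previous inequality and cancelling gives $\mathsf E\sum t_i\le(\log8m)\,\mathsf E\sum d_i$. As $N=\rho+\sum t_i$, we obtain $\mathsf E(\rho+\sum d_i)\ge N/\log8m$. Now (7) follows from

$$\sum_i\min(2t_i^-,t_i)=N-\rho-\sum_id_i.$$

Taking $m=N=n$ gives the bound on $V_{u_n}$.

Finally, take a deterministic stationary policy of an XMDP with $m$ e-states. If it works $m+1$ times in succession, an e-state repeats and it works forever. In that case $\mathrm{avg}(\Gamma)=0$. Modify the policy to toss forever from that point, which does not lower its value. Every round now has at most $m+1$ work stages.

Consider the allocation that takes the cheaper option at each head. In the first $N$ stages it pays at most $\frac13\sum_i\min(2t_i^-,t_i)+O(m)$, the last term covering the final two rounds. Apply (7) with $m+1$ in place of $m$, divide by $N$, and use Fatou's lemma. ∎
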